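# ON ESTIMATING THE DISTANCE FROM A ROUGH SIGNAL TO THE CONES OF MONOTONE AND CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A signal of Hölder smoothness $\beta$ is observed in white noise of intensity $n^{-1/2}$. We study estimation of its $L_r$-distance, $1\le r<\infty$, to the cone of functions with nonpositive $q$th derivative. For $\beta\ge q$, Juditsky and Nemirovski proved that the plug-in rate is optimal up to a logarithmic factor. We find the minimax rate, also up to a logarithmic factor, in the remaining range $\beta<q$. If $r$ is not an even integer, it is still the plug-in rate. If $r$ is even, it is $n^{-\beta/(2\beta+1-\omega)}$ with $\omega=\min\{1/r,\,(1-\beta/q)/(r-1)\}$. For even $r\ge4$ and $q/r<\beta<q$, this is polynomially slower than both the rate of estimating the $L_r$-norm and the usual shape-constrained rate $n^{-q/(2q+1)}$.

For $\beta<1$ and even $r$, we also find the exact order of the minimax $L_p$-risk, $1\le p\le r$, of recovering the best monotone $L_r$-approximation of the signal. It is $n^{-1/3}$ only when $r=2$.

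*Key words and phrases.* Shape constraints, nonsmooth functionals, misspecification, moment matching, minimax risk.

## 1. Introduction

Suppose that we observe
$$dX(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad 0\le t\le1, \tag{1}$$
where $W$ is a standard Wiener process. The signal lies in the Hölder ball $\Sigma=\Sigma_\rho(\beta,L)$. This means that $|f|\le\rho$ and that, $m$ being the largest integer less than $\beta$,
$$|f^{(m)}(t)-f^{(m)}(t')|\le2L|t-t'|^{\beta-m}.$$
For an integer $q\ge1$, let $\mathcal M_q^\infty=\{g\in C^\infty[0,1]:g^{(q)}\le0\}$, and let $\mathcal M_q$ be its uniform closure. The cases $q=1$ and $q=2$ give the nonincreasing and the concave functions. We consider two problems.

(I) For $1\le r<\infty$, estimate $\Phi_r[f]=\inf\{\|f-g\|_r:g\in\mathcal M_q\}$.

(II) For $1<r<\infty$, recover the projection $\Pi_rf$, the unique point nearest to $f$ in the $L_r$-closure of $\mathcal M_q$.

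The corresponding minimax risks are
$$\mathcal R^*_{\rm est}(n)=\inf_{\widehat\Phi}\sup_{f\in\Sigma}E|\widehat\Phi-\Phi_r[f]|,\qquad 
\mathcal R^*_{{\rm proj},p}(n)=\inf_{\widehat g}\sup_{f\in\Sigma}E\|\widehat g-\Pi_rf\|_p .$$
All the rates below belong to the family
$$\psi_n(\omega)=n^{-\beta/(2\beta+1-\omega)},\qquad 0\le\omega<1,$$
in which a larger $\omega$ means faster convergence. Since $\Phi_r$ is 1-Lipschitz on $L_r$, the plug-in estimate solves (I) with risk $O(\psi_n(0))$.

Juditsky and Nemirovski [12] proved that for $\beta\ge q$ this can be improved by at most a power of $\ln n$. They treat rough signals, $\beta<q$, only in the remark after their Theorem 1, which asserts that plug-in procedures are then far from optimal. For $q=1$ and $r=2$, the remark gives the rate $n^{-\min\{1/3,\,2\beta/(4\beta+1)\}}$. The reasoning is that the projection, being monotone, can be recovered at the rate $n^{-1/3}$, after which only a norm remains to be estimated. For general $q$ and $r$, this suggests that the answer is the slower of $n^{-q/(2q+1)}$ and the rate of estimating $\|f\|_r$.

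We show that this suggestion fails for every even $r\ge4$. Let $\beta<q$ and
$$\omega_*=\frac{1-\beta/q}{r-1}.$$
Our main result (Theorems 1 and 2) is that, up to a logarithmic factor,
$$\mathcal R^*_{\rm est}(n)\ \text{ is of order }\ 
\begin{cases}\psi_n(\min\{1/r,\omega_*\}),& r\text{ an even integer},\\ \psi_n(0),&\text{otherwise}.\end{cases} \tag{2}$$
For even $r$ and $\beta\le q/r$ there is no logarithmic gap. Furthermore (Theorems 1 and 3), for $q=1$, $\beta<1$ and even $r$,
$$\mathcal R^*_{{\rm proj},p}(n)\asymp\psi_n(\omega_*),\qquad 1\le p\le r. \tag{3}$$

Let us compare these results with earlier work.

1. Lepski, Nemirovski and Spokoiny [14] showed that $\|f\|_r$ is estimated at the rate $\psi_n(1/r)$ for even $r$, and at the rate $\psi_n(0)$, up to logarithms, otherwise. Sharper results for norms and for the related tolerant tests are in [5], [11], [13]. Now $n^{-q/(2q+1)}=\psi_n(1-\beta/q)$, and for even $r\ge4$ and $q/r<\beta<q$ we have
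$$0<\omega_*<\min\{1/r,\ 1-\beta/q\}.$$
So (2) contains an exponent that neither of the two known problems produces. For example, let $q=1$, $\beta=1/2$, $r=4$. The plug-in rate is $n^{-1/4}$, the rate for the norm is $n^{-2/7}$, and the rate for the distance is $n^{-3/11}$.

2. Later work on convex hypotheses includes Euclidean separation rates for convex sets [4] and $L_2$-tests of whether a rough signal lies in a smoother ball [6], [10]. These results concern testing with $r=2$. We know of no earlier work that determines the exponent in (I) for $\beta<q$ and even $r\ge4$.

3. Shape-constrained least squares is known to estimate the $L_2$-projection of a misspecified signal essentially as well as it estimates a signal that obeys the constraint [1], [7], [9]. By (3), this robustness does not extend to $L_r$-projections, whatever estimator is used. A bounded monotone signal can be recovered in $L_1$ at the rate $n^{-1/3}$ (see [17]). For $\beta<1$ and the same loss, the best monotone $L_4$-approximation of $f\in\Sigma$ can be recovered only at the rate $n^{-3\beta/(7\beta+2)}$.

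The mechanism is the following. A rough signal may oscillate on a scale at which no single oscillation is visible. The $L_2$-projection averages these oscillations out, but the $L_4$-projection is displaced by their local skewness. The observer must therefore estimate a third moment separately on each of many short segments, and this is much harder than estimating local means.

We leave two questions open: the exact power of the logarithm in (2) where our bounds differ, and the upper bound in (3) for $q\ge2$.

Section 2 states the lower bounds. Section 3 describes the estimates, and Sections 4–6 contain the proofs. Throughout, $C$ and $c$ are positive constants depending only on $\beta,L,\rho,q,r$, whose values may change from line to line.

## 2. Lower bounds on the minimax risks

**THEOREM 1.** *Let $q\ge1$, $0<\beta<q$ and $1\le r<\infty$. The following hold for all sufficiently large $n$.*

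(i) *If $r$ is an even integer, then*
$$\mathcal R^*_{\rm est}(n)\ge c\,\psi_n(\omega_*)(\ln n)^{-2r}, \tag{4}$$
$$\mathcal R^*_{\rm est}(n)\ge c\,\psi_n(1/r). \tag{5}$$

(ii) *If $r$ is not an even integer, then $\mathcal R^*_{\rm est}(n)\ge c\,\psi_n(0)(\ln n)^{-r}$.*

(iii) *If $r$ is an even integer, then $\mathcal R^*_{{\rm proj},1}(n)\ge c\,\psi_n(\omega_*)$.*

**REMARK.** The main contributions are (4) and (iii) for $r\ge4$. For $r=2$, the exponent in (4) already follows from Theorem 1 of [12], applied to a smaller ball of smoothness $q$. Thus the rate stated in the remark of [12] is correct and nearly sharp. Bounds (5) and (ii) carry the moment-matching argument of [14] over from norms to distances. Part (ii) shows that the general assertion of that remark, as far as estimation is concerned, holds only for even $r$.

## 3. Estimates of the distance and of the projection

**THEOREM 2.** *Let $q\ge1$, $0<\beta<q$, and let $r$ be an even integer. The estimate of Algorithm 1 satisfies*
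$$\sup_{f\in\Sigma}E|\widehat\Phi-\Phi_r[f]|\le C\psi_n(\min\{1/r,\omega_*\}).$$

**THEOREM 3.** *Let $q=1$, $0<\beta<1$, and let $r$ be an even integer. The estimate of Algorithm 2 satisfies*
$$\sup_{f\in\Sigma}E\|\widehat g-\Pi_rf\|_r\le C\psi_n(\omega_*).$$

As in [14], we estimate powers without bias by the Hermite polynomials
$$\mathrm{He}_k(y;\tau)=E(y+\mathrm i\sqrt\tau\,\xi)^k,\qquad \xi\sim N(0,1).$$
They satisfy
$$\mathrm{He}_k(x+y;\tau)=\sum_{j=0}^k\binom kjx^{k-j}\mathrm{He}_j(y;\tau),\qquad E\,\mathrm{He}_j(\sqrt\tau\,\xi;\tau)=0\quad(j\ge1). \tag{6}$$
In both algorithms, once $\omega$ is specified, we put
$$N=\lceil n^{1/(2\beta+1-\omega)}\rceil,\qquad\varepsilon=N^{-\beta},\qquad\sigma^2=N/n,$$
and divide $[0,1]$ into equal cells $I_1,\dots,I_N$. Note that
$$\varepsilon\le\psi_n(\omega),\qquad \sigma\le C\varepsilon N^{\omega/2}. \tag{7}$$

**ALGORITHM 1.** Let $\omega=\min\{1/r,\omega_*\}$.

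*Step 1.* Let $e_{i1},\dots,e_{iq}$ be an orthonormal basis of the polynomials of degree less than $q$ on $I_i$, extended by zero. Compute
$$\widehat f=\sum_{i,j}e_{ij}\int e_{ij}\,dX,\qquad \tau(t)=\operatorname{Var}\widehat f(t)=n^{-1}\sum_{i,j}e_{ij}^2(t).$$

*Step 2.* With $\mathcal G_\varepsilon\subset\mathcal M_q$ the finite set of Lemma 5.1, put
$$\widehat U(g)=\int_0^1\mathrm{He}_r\big(\widehat f(t)-g(t);\tau(t)\big)\,dt,\qquad\widehat\Phi=\min_{g\in\mathcal G_\varepsilon}\big(\widehat U(g)_+\big)^{1/r}.$$

The second algorithm estimates each level set of $\Pi_rf$ separately. It is a bias-corrected version of the inverse process of isotonic estimation [8].

**ALGORITHM 2.** Let $\omega=\omega_*$ and $y_i=N\int_{I_i}dX$.

*Step 1.* For each level $z\in\mathbb R$, let $\widehat k(z)$ be the smallest maximizer over $k\in\{0,\dots,N\}$ of
$$\sum_{i\le k}\mathrm{He}_{r-1}(y_i-z;\sigma^2).$$

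*Step 2.* Let $\widehat g$ take on $I_i$ the value
$$\widehat g_i=-\rho+\int_{-\rho}^\rho\mathbb 1\{\widehat k(z)\ge i\}\,dz .$$

## 4. Proof of Theorem 1

Our signals consist of a known trend plus many small bumps with independent random heights. By adjusting the $(r-1)$st moments of the heights, we make a prescribed smooth function $g_u$ the "$L_r$-center" of the signal, while the lower moments stay fixed. For $g_u$ we take the hard instances that [12] uses at smoothness $q$. If $s$ is the signal-to-noise ratio of one bump, that bump then carries information of order only $s^{2(r-1)}$ about $u$.

### 4.1. Setup

**4.1.1. An interior estimate.** Let $I$ be a closed segment in the interior of a segment $I'$. If $g\in C^\infty(I')$ and $g^{(q)}$ does not change sign, then
$$\|g\|_{W(I)}:=\sum_{j<q}\max_I|g^{(j)}|+\int_I|g^{(q)}|\le C(I,I')\int_{I'}|g|. \tag{8}$$
Indeed, take a smooth $\chi\ge\mathbb 1_I$ supported in the interior of $I'$. Then
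$$\int_I|g^{(q)}|\le\Big|\int\chi g^{(q)}\Big|=\Big|\int\chi^{(q)}g\Big|.$$
It remains to recall that $\|g\|_{W(I)}$ and $\int_I(|g|+|g^{(q)}|)$ are equivalent norms on the Sobolev space $W^{q,1}(I)$.

**4.1.2. Laws of the heights.** Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$. Let $P_k$ be the Legendre polynomial of degree $k\ge1$, so that $|P_k|\le1$ on $[-1,1]$. For $|v|\le1$, define the probability measure
$$\pi_{k,v}(dz)=\tfrac12\big(1+vP_k(z)\big)\,dz,\qquad|z|\le1.$$
Its moments of order less than $k$ do not depend on $v$. Its $k$th moment is affine in $v$, with positive slope.

Let $r$ be even. Expanding the power gives
$$\int\!\!\int_0^1(z\varphi(t)-d)^{r-1}dt\,\pi_{r-1,v}(dz)=b_0v-Q(d),$$
where $b_0>0$ and $Q$ is an odd polynomial of degree $r-1$. Put $v(d)=Q(d)/b_0$, and choose $c_1\in(0,1]$ such that $|v(d)|\le1$ for $|d|\le c_1$. Then
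$$\int\!\!\int_0^1(z\varphi(t)-d)^{r-1}dt\,\pi_{r-1,v(d)}(dz)=0,\qquad|d|\le c_1. \tag{9}$$
When $r$ is not even, put $c_1=1$.

**4.1.3. Functions $G$ and $D$.** The following is a variant of the construction in Section 4.1.1 of [12]. Fix a nonzero smooth $D$ supported in $(0,1)$, with $|D|\le c_1$. The function $D^{(q)}$ is nonzero and has integral zero, so it is positive on some closed segment $\Delta\subset(0,1)$.

The closure of $\{D^{(q)}<0\}$ is a compact subset of $(0,1)\setminus\Delta$. We can therefore choose a smooth $G$, vanishing on $(-\infty,0]$, such that $G^{(q)}$ is supported in $(0,1)\setminus\Delta$ and $G^{(q)}\le\min\{0,D^{(q)}\}$. Then
$$\begin{aligned}&(G+uD)^{(q)}\le0&&\text{for }-1\le u\le0,\\ &\|G+uD-g\|_r\ge cu&&\text{for }u\ge0,\ g\in\mathcal M_q^\infty.\end{aligned} \tag{10}$$
The first statement is immediate. For the second, fix a nonzero smooth $\chi\ge0$ supported in $\Delta$ and write
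$$u\int D^{(q)}\chi\le\int(G+uD-g)^{(q)}\chi\le\|\chi^{(q)}\|_\infty\|G+uD-g\|_r.$$

**4.1.4. The signals.** Given $\omega\in[0,1)$, we use in this section the parameters
$$N_0=n^{1/(2\beta+1-\omega)},\quad B=\lfloor N_0^{\beta/q}\rfloor,\quad M=\lceil N_0/B\rceil,\quad N=BM,\quad a=c_0N^{-\beta},$$
where $c_0\le1$ is a small constant. Thus $a\asymp\psi_n(\omega)$, $B\asymp N^{\beta/q}$ and $M\asymp N^{1-\beta/q}$. Since $\beta<q$, both $B$ and $M$ grow as positive powers of $n$.

Divide $J=[1/4,3/4]$ into $B$ *blocks* of length $H=1/(2B)$, with left endpoints $x_b$. Divide each block into $M$ *cells* of length $h=1/(2N)$, and denote the left endpoints of all the cells by $t_1,\dots,t_N$. For $Z\in[-1,1]^N$ and $u\in[-1,1]^B$, put
$$F(t)=a\sum_bG\Big(\frac{t-x_b}H\Big),\qquad d_u(t)=\sum_bu_bD\Big(\frac{t-x_b}H\Big),$$
$$f(t)=F(t)+a\sum_iZ_i\,\varphi\Big(\frac{t-t_i}h\Big),\qquad g_u=F+a\,d_u .$$

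We have $aH^{-q}\le2^qc_0$, and $F$ and $g_u$ vanish near $0$. Hence their derivatives of orders $0,\dots,q$ are bounded on $[0,1]$ by $Cc_0$. The $j$th derivative of $f-F$, $j\le q$, is bounded by $Cc_0h^{\beta-j}$. It follows that $f\in\Sigma$ when $c_0$ is small. Since $F\in\mathcal M_q$, we also have
$$\Phi_r[f]\le a,\qquad\|f-g_u\|_\infty\le2a. \tag{11}$$

Apply (10) on each block. The earlier blocks contribute only a polynomial of degree less than $q$, which can be absorbed into $g$. We get
$$u\le0\ \Rightarrow\ g_u\in\mathcal M_q,\qquad\qquad\Phi_r^r[g_u]\ge c\,a^rB^{-1}\sum_b(u_b)_+^r. \tag{12}$$

### 4.2. The center of the signal

**LEMMA 4.1.** *Fix $u$, and let $Z_1,\dots,Z_N$ be independent. Suppose that either*

(a) *$u=0$ and the $Z_i$ are symmetric, or*

(b) *$r$ is even and $Z_i$ has the law $\pi_{r-1,\,v(d_u(t_i))}$.*

*There are constants $\gamma>0$ and $\kappa\ge0$, with $\kappa>0$ for even $r$, such that the following holds for large $n$, uniformly in $u$ and in the laws. With probability at least $1-1/n$,*
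$$\|f-g\|_r^r\ge\|f-g_u\|_r^r+\kappa\|g-g_u\|_r^r-a^rn^{-\gamma} \tag{13}$$
*simultaneously for all $g$ in the $L_r$-closure of $\mathcal M_q$ with $\|f-g\|_r<2a$.*

PROOF. By continuity, it suffices to consider $g\in\mathcal M_q^\infty$. For real $x$ and $e$,
$$|x-e|^r\ge|x|^r-r\operatorname{sign}(x)|x|^{r-1}e+\kappa|e|^r .$$
With $\kappa=0$ this is convexity. For even $r$ it holds with some $\kappa>0$, by homogeneity, because the polynomial $(x-1)^r-x^r+rx^{r-1}$ is everywhere positive.

Take $x=f-g_u$ and $e=g-g_u$, and put $w=\operatorname{sign}(x)|x/(2a)|^{r-1}$. The function $w$ does not depend on $g$, vanishes outside $J$, and satisfies $|w|\le1$. It is enough to prove that $|\int we|\le Can^{-\gamma'}$ for some $\gamma'>0$.

*Step 1.* The integrals of $w$ over the cells are independent and bounded by $h$. In case (a) they have mean zero. In case (b) their means are $O(h/M)$, by (9), since $d_u$ varies by $O(1/M)$ on a cell.

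Let $\ell=N^{-(1+\beta/q)/2}$. Apply Hoeffding's inequality to each of the at most $N^2$ runs of consecutive cells of total length at most $2\ell$. Incomplete cells at the ends of a segment contribute at most $2h$. So, with probability at least $1-1/n$, every segment $I$ of length at most $2\ell$ satisfies
$$\Big|\int_Iw\Big|\le\eta\ell,\qquad\text{where }\ \eta=C\Big(M^{-1}+\sqrt{h\ell^{-1}\ln n}\Big). \tag{14}$$

*Step 2.* By (11), $\|e\|_1\le4a$ and $\|g\|_1\le C$. Together with (8) and the bound on $g_u^{(q)}$, this gives $\int_{1/8}^{7/8}|e^{(q)}|\le C$.

Let $K$ be a smooth kernel supported in $[-1,1]$ that reproduces polynomials of degree less than $q$. For $t\in J$, put $e_\ell(t)=\int K(y)e(t+\ell y)\,dy$. Taylor's formula gives
$$|e(t)-e_\ell(t)|\le C\ell^{q-1}\int_{t-\ell}^{t+\ell}|e^{(q)}|,\qquad\text{hence}\qquad\Big|\int w(e-e_\ell)\Big|\le C\ell^q.$$
Integration by parts and (14) show that $|\int w(t)\,\ell^{-1}K((t'-t)/\ell)\,dt|\le C\eta$ for every $t'$. Therefore $|\int we_\ell|\le C\eta\|e\|_1$, and
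$$\Big|\int we\Big|\le C(\ell^q+\eta a)\le Ca\big(N^{-(q-\beta)/2}+\eta\big).$$
Since $\beta<q$, both terms in the last parentheses are bounded by negative powers of $n$. $\square$

### 4.3. Reduction to a sequence model

The trend $F$ is known. Hence the normalized integrals of the bumps against $dX-F\,dt$ are sufficient. They have the form
$$Y_i=sZ_i+\xi_i,\qquad s^2=a^2nh\|\varphi\|_2^2\le c_0^2N^{-\omega}, \tag{15}$$
with independent $\xi_i\sim N(0,1)$.

Let $p_0$ be the standard normal density. For a finite signed measure $\nu$ on $[-1,1]$, the Hermite expansion of $p_0(y-sz)/p_0(y)$ gives the standard identity (cf. [5])
$$\int\Big(\int p_0(y-sz)\,\nu(dz)\Big)^2\frac{dy}{p_0(y)}=\sum_{j\ge0}\frac{s^{2j}}{j!}\Big(\int z^j\,\nu(dz)\Big)^2. \tag{16}$$
Let $p_1$ be the density of $Y_i$ when $Z_i$ is uniform on $[-1,1]$. By symmetry, and since $s\le1$, we have $p_1\ge e^{-1/2}p_0$. When $Z_i\sim\pi_{k,v}$, the density of $Y_i$ is $(1+v\lambda_k)p_1$, where $\lambda_k$ does not depend on $v$. By (16),
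$$\int\lambda_kp_1=0,\qquad\int\lambda_k^2p_1\le e^{1/2}\sum_{j\ge k}\frac{s^{2j}}{j!}\le3s^{2k}. \tag{17}$$

We use the usual two-prior argument in the following form. Suppose that two priors on $Z$ give laws of $Y$ at total variation distance at most $1/2$. Suppose also that there are numbers $A_n$ and $\delta_n>0$ such that, with probability tending to one, $a^{-r}\Phi_r^r[f]\le A_n$ under the first prior and $a^{-r}\Phi_r^r[f]\ge A_n+\delta_n$ under the second. Then, for large $n$,
$$\mathcal R^*_{\rm est}(n)\ge c\,a\,\delta_n. \tag{18}$$
Indeed, by (11) the two ranges of $\Phi_r[f]$ are at least $a\delta_n/r$ apart. Comparing an estimate with the midpoint of the gap gives a test, and the two error probabilities of any test add up to at least $1/2$.

### 4.4. Proof of (4)

Let $r$ be even and $\omega=\omega_*$. By (15) and (17),
$$M\int\lambda_{r-1}^2p_1\le3c_0^{2(r-1)}MN^{-(1-\beta/q)}\le1 \tag{19}$$
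when $c_0$ is small. This relation determines the value of $\omega_*$.

Put $k=\lceil\ln n\rceil$ and $m=2rk$. By [12, (43), (55), (57)], there are probability measures $\mu_0$ on $[-1,0]$ and $\mu_1$ on $[-1,0]\cup\{1/(4m^2)\}$ that have the same moments of orders $0,\dots,m$ and satisfy $\mu_1(\{1/(4m^2)\})\ge3/4$. Prior $j\in\{0,1\}$ is defined by drawing $u_1,\dots,u_B$ independently from $\mu_j$ and then drawing $Z$ as in Lemma 4.1(b). Under either prior, the blocks are independent and identically distributed.

*Step 1: the laws of $Y$ are close.* Consider one block, with parameter $u$, and number its cells $0,\dots,M-1$. Put $v_i(u)=v(uD(i/M))$. The density of the observations in this block with respect to $p_1^{\otimes M}$ is
$$\prod_i\big(1+v_i(u)\lambda_{r-1}(Y_i)\big)=\sum_{S\subset\{0,\dots,M-1\}}\ \prod_{i\in S}v_i(u)\ \prod_{i\in S}\lambda_{r-1}(Y_i). \tag{20}$$
The coefficient $\prod_{i\in S}v_i(u)$ is a polynomial in $u$ of degree at most $(r-1)|S|$, bounded by $1$ on $[-1,1]$. For $|S|\le k$, it therefore has the same mean under $\mu_0$ and $\mu_1$.

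The products $\prod_{i\in S}\lambda_{r-1}(Y_i)$ are orthogonal in $L_2(p_1^{\otimes M})$. By (19), the squared distance in this space between the two mixed densities is at most
$$4\sum_{j>k}\binom MjM^{-j}\le\frac4{k!}.$$
Summing over the blocks, the total variation distance between the two laws of $Y$ is at most $B/\sqrt{k!}$. This tends to zero, since $k!$ grows faster than every power of $n$.

*Step 2: the values of $\Phi_r$ differ.* Given $u_b=u$, the contribution of block $b$ to $a^{-r}\|f-g_u\|_r^r$ has expectation
$$h\sum_{i=0}^{M-1}\int\!\!\int_0^1\Big(z\varphi(t)-uD\Big(\frac{i+t}M\Big)\Big)^rdt\ \pi_{r-1,v_i(u)}(dz).$$
This is a polynomial in $u$ of degree at most $2r-1\le m$. Hence $a^{-r}\|f-g_u\|_r^r$ has the same mean $A$ under both priors. The $B$ contributions are independent and bounded by $C/B$, so under both priors
$$a^{-r}\|f-g_u\|_r^r=A+O_P(B^{-1/2}).$$

Under prior 0 we have $g_u\in\mathcal M_q$, and therefore
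$$a^{-r}\Phi_r^r[f]\le A+O_P(B^{-1/2}).$$
Under prior 1, with probability tending to one, at least half of the $u_b$ equal $1/(4m^2)$. Take the infimum over $g$ in (13), which is allowed by (11), and use (12). With probability tending to one,
$$a^{-r}\Phi_r^r[f]\ge A+cm^{-2r}-n^{-\gamma}+O_P(B^{-1/2}).$$
The error terms are negative powers of $n$. So (18) applies with $\delta_n=c(\ln n)^{-2r}$, and (4) follows.

### 4.5. Proof of (iii)

Keep $\omega=\omega_*$. Now draw the $u_b$ independently and uniformly from $\{-1,0\}$, and draw $Z$ as before. Then $g_u\in\mathcal M_q$, so $\|f-\Pi_rf\|_r\le\|f-g_u\|_r$. By (13), with probability at least $1-1/n$,
$$\kappa\|\Pi_rf-g_u\|_r^r\le a^rn^{-\gamma}.$$
By (11), we always have $\|\Pi_rf-g_u\|_r\le3a$. Thus $E\|\Pi_rf-g_u\|_1=o(a)$.

We finish with Assouad's argument. Since $v(0)=0$, (19) and (20) bound the $\chi^2$-divergence between the two possible laws of a block by $e-1$. Their total variation distance is thus at most $\frac12\sqrt{e-1}<2/3$. Consequently, any guess of $u_b$ is wrong with probability at least $1/6$.

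Given an estimate $\widehat g$, guess the value of $u_b$ for which $g_u$ is nearer to $\widehat g$ in $L_1$ on block $b$. A wrong guess implies that $\int|\widehat g-g_u|$ over this block is at least $aH\|D\|_1/2$. Hence
$$E\|\widehat g-\Pi_rf\|_1\ge a\|D\|_1/24-o(a),$$
which proves (iii).

### 4.6. Proof of (5) and (ii)

Let $u=0$, and draw the $Z_i$ independently from a symmetric law $\nu$. Then $g_u=F\in\mathcal M_q$. Lemma 4.1(a) and Chebyshev's inequality give
$$a^{-r}\Phi_r^r[f]=\tfrac12\|\varphi\|_r^r\int|z|^r\nu(dz)+O_P(n^{-\gamma}+N^{-1/2}).$$

For even $r$, take $\omega=1/r$ and the symmetric laws $\pi_{r,0}$ and $\pi_{r,1}$, whose $r$th moments differ. By (15) and (17), the $\chi^2$-divergence between the laws of $Y$ is at most
$$(1+3s^{2r})^N-1\le\exp(3c_0^{2r})-1\le1$$
for small $c_0$. Now (18), with constant $\delta_n$, gives (5).

For other $r$, take $\omega=0$ and $k=\lceil\ln n\rceil$. By Bernstein's theorem [2], the uniform distance on $[-1,1]$ from $|z|^r$ to the polynomials of degree at most $k$ is at least $ck^{-r}$. As in [14], the Hahn–Banach theorem and symmetrization give two symmetric probability measures on $[-1,1]$ whose moments agree up to order $k$ and whose integrals of $|z|^r$ differ by at least $ck^{-r}$. By (16), the resulting laws of $Y$ are at total variation distance at most $N/\sqrt{k!}\to0$. So (18) gives (ii), and Theorem 1 is proved. $\square$

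## 5. Proof of Theorem 2

We first replace the cone by a finite set. Some care is needed because elements of $\mathcal M_q$ with bounded $L_r$-norm may be very large near the endpoints.

**LEMMA 5.1.** *For $0<\varepsilon\le1$ there is a set $\mathcal G_\varepsilon\subset\mathcal M_q$ with $\ln|\mathcal G_\varepsilon|\le C\varepsilon^{-1/q}$ such that*
$$\Phi_r[f]\le\min_{g\in\mathcal G_\varepsilon}\|f-g\|_r\le\Phi_r[f]+C\varepsilon\qquad\text{for all }f\in\Sigma.$$

PROOF. Let $\mathcal K$ be the set of $g\in\mathcal M_q^\infty$ such that $\|f-g\|_r^r\le\Phi_r^r[f]+\varepsilon^r$ for some $f\in\Sigma$. It suffices to cover $\mathcal K$ by $\exp(C\varepsilon^{-1/q})$ balls of radius $C\varepsilon$ in $L_r$, and then to pick a point of $\mathcal K$ in each ball that meets it.

*Step 1.* Let $g\in\mathcal K$, with corresponding signal $f$, and put $A(d)=\int_0^d|g|^r$. Then $A(1)\le C$. For $d\le1/4$, let $g_d(t)=d^{1/r}g(dt)$. By (8),
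$$\|g_d\|^r_{W([1,2])}\le C\big(A(4d)-A(d/2)\big). \tag{21}$$

Replace $g$ on $[0,d]$ by its Taylor polynomial $T$ of degree $q-1$ at the point $d$. The new function belongs to $\mathcal M_q$, as one sees by multiplying $g^{(q)}$ by smooth cutoffs and integrating from $t=1$. Since $g$ is nearly optimal,
$$\int_0^d|f-g|^r\le\int_0^d|f-T|^r+\varepsilon^r.$$
Moreover, $\int_0^d|T|^r\le C\|g_d\|^r_{W([1,2])}$. Using (21) and $|f|\le\rho$, we get
$$A(d/2)\le A(d)\le C\big(A(4d)-A(d/2)+d+\varepsilon^r\big).$$
Move $CA(d/2)$ to the left-hand side (the hole-filling device of [16]). This gives
$$A(x/8)\le\vartheta\big(A(x)+x+\varepsilon^r\big),\qquad 0<x\le1,$$
with a constant $\vartheta\in[1/2,1)$. By iteration, there is $\gamma>0$ such that
$$A(d)^{1/r}\le C(d^{2\gamma}+\varepsilon),\qquad0<d\le1. \tag{22}$$

*Step 2.* We use the theorem of Birman and Solomjak [3]: for $r<\infty$ and every $\delta>0$, the unit ball of $W^{q,1}([1,2])$ can be covered by at most $\exp(C\delta^{-1/q})$ balls of radius $\delta$ in $L_r$.

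Let $j_0$ be the least integer $j\ge2$ with $2^{-2\gamma j}\le\varepsilon$. On $[0,2^{-j_0}]$, approximate $g$ by zero. By (22), the error is at most $C\varepsilon$.

For $d=2^{-j}$ with $2\le j\le j_0$, (21) and (22) give $\|g_d\|_{W([1,2])}\le Cd^{2\gamma}$. The map $g\mapsto g_d$ is an isometry from $L_r[d,2d]$ onto $L_r[1,2]$. So the restrictions of $\mathcal K$ to $[d,2d]$ can be covered by $\exp(C(d^\gamma/\varepsilon)^{1/q})$ balls of radius $\varepsilon d^\gamma$.

The radii sum over $j$ to at most $C\varepsilon$, and the logarithms of the cardinalities sum to at most $C\varepsilon^{-1/q}$. This settles the segment $[0,1/2]$, and $[1/2,1]$ is treated in the same way. $\square$

The next lemma uses no shape constraint.

**LEMMA 5.2.** *Let $r$ be even, let $\mathcal G\subset L_r$ be a nonempty finite set, and put $\Lambda=1+\ln|\mathcal G|$. For $f\in\Sigma$,*
$$E\max_{g\in\mathcal G}\Big|\big(\widehat U(g)_+\big)^{1/r}-\|f-g\|_r\Big|\le C\Big[N^{-\beta}+\sigma N^{-1/(2r)}+\sigma\Big(\frac\Lambda N\Big)^{1/(2r-2)}\Big].$$

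PROOF. Write $\widehat f=f_N+\zeta$ with $f_N=E\widehat f$. Since $\beta<q$, we have $\|f-f_N\|_\infty\le CN^{-\beta}$. The restriction of $\zeta$ to $I_i$ is determined by a standard Gaussian vector $\xi_i\in\mathbb R^q$, and these vectors are independent. With $\eta_i=1+|\xi_i|$,
$$|\mathrm{He}_k(\zeta(t);\tau(t))|\le C\sigma^k\eta_i^k,\qquad t\in I_i,\ k\le r.$$

Put $d_g=\|f_N-g\|_r$ and $y_g=(f_N-g)/d_g$, with $y_g=1$ if $d_g=0$. For $1\le k\le r$, let
$$T_k=\max_{g\in\mathcal G}\Big|\int_0^1y_g^{r-k}\,\mathrm{He}_k(\zeta;\tau)\Big|,\qquad T=\max_kT_k^{1/k}.$$
By (6), $|\widehat U(g)-d_g^r|\le(d_g+T)^r-d_g^r$. Considering the cases $d_g\le T$ and $d_g>T$ separately, we obtain
$$\big|\big(\widehat U(g)_+\big)^{1/r}-d_g\big|\le r2^{r-1}T .$$
By Jensen's inequality, it remains to show that
$$ET_r\le C\sigma^rN^{-1/2},\qquad ET_k\le C\sigma^k(\Lambda/N)^{k/(2r-2)}\quad(1\le k<r). \tag{23}$$

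The first bound holds because the integral defining $T_r$ does not depend on $g$ and is a sum of $N$ independent centered terms. If $r=2$, then $T_1$ is the largest absolute value of $|\mathcal G|$ centered Gaussian variables with variances at most $1/n$. This gives the second bound for $r=2$.

Now let $r\ge4$ and $k<r$. Put
$$\theta=\frac k{2r-2}\in(0,1/2],\qquad\alpha=\frac1{1-\theta},\qquad X_i(g)=\int_{I_i}y_g^{r-k}\,\mathrm{He}_k(\zeta;\tau).$$
By symmetrization, $ET_k\le2E\max_g|\sum_i\epsilon_iX_i(g)|$, where the $\epsilon_i$ are independent random signs.

We split coefficient vectors as in [15]. If $\|x\|_{\ell_\alpha}\le1$, the coordinates of $x$ that exceed $\Lambda^{-1/\alpha}$ in absolute value have $\ell_1$-norm at most $\Lambda^\theta$. The other coordinates have $\ell_2$-norm at most $\Lambda^{\theta-1/2}$. Applying the sub-Gaussian maximal inequality to the latter, conditionally on $\zeta$, we get
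$$ET_k\le C\Lambda^\theta\,E\max_g\|X(g)\|_{\ell_\alpha}.$$

Let $b_i^r=N\int_{I_i}|y_g|^r$, so that $N^{-1}\sum_ib_i^r=1$. Then $|X_i(g)|\le CN^{-1}\sigma^kb_i^{r-k}\eta_i^k$. Define $\alpha'$ by $1/\alpha'=1/r-1/(2r-2)$, which is positive since $r>2$. We have $1/\alpha=(r-k)/r+k/\alpha'$, so Hölder's inequality gives
$$\|X(g)\|_{\ell_\alpha}\le C\sigma^kN^{-\theta}\Big(N^{-1}\sum_i\eta_i^{\alpha'}\Big)^{k/\alpha'}.$$
The last factor does not depend on $g$ and has bounded expectation. This proves (23). $\square$

To complete the proof of the theorem, take $\mathcal G=\mathcal G_\varepsilon$. Then $\Lambda\le CN^{\beta/q}$, so $(\Lambda/N)^{1/(2r-2)}\le CN^{-\omega_*/2}$. The two lemmas and (7) give
$$E|\widehat\Phi-\Phi_r[f]|\le C(\varepsilon+\sigma N^{-\omega/2})\le C\psi_n(\omega).\qquad\square$$

## 6. Proof of Theorem 3

We follow the pattern of the martingale bounds for isotonic least squares (see [17]). The new difficulty is that both the drift and the noise now depend on the size of the signal. The Hölder condition will allow us to compare them.

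Put $\nu=r-1$, an odd integer. We have $y_i=\theta_i+\sigma\xi_i$, where the $\xi_i$ are independent $N(0,1)$ variables and $\theta_i$ is the mean of $f$ on $I_i$. Let $f_N$ be the step function with values $\theta_i$. Then
$$\|f-f_N\|_\infty\le2L\varepsilon,\qquad|\theta_{i+1}-\theta_i|\le2L\varepsilon.$$
Set $M_0=\varepsilon N$ and $\delta_M=\varepsilon(M_0/M)^{1/(2\nu)}$. By (7),
$$\sigma M^{-1/(2\nu)}\le C\delta_M,\qquad\delta_M\ge\varepsilon\qquad(1\le M\le M_0). \tag{24}$$

We begin with two classical properties of monotone projections.

**LEMMA 6.1.** *We have $\|\Pi_rf-\Pi_rf_N\|_\infty\le2L\varepsilon$, and $\Pi_rf_N$ is a step function with values $\rho\ge g_1\ge\dots\ge g_N\ge-\rho$. If $j$ is the first index with $g_j=g_l$, then*
$$\sum_{t=j}^k(\theta_t-g_l)^\nu\le0\qquad\text{for all }k\ge j. \tag{25}$$

PROOF. Let $f_1\le f_2$ have projections $h_1,h_2$. By convexity,
$$|f_1-h_1\wedge h_2|^r+|f_2-h_1\vee h_2|^r\le|f_1-h_1|^r+|f_2-h_2|^r$$
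pointwise. Uniqueness of the projection then gives $h_1\le h_2$. Since $\Pi_r$ also commutes with adding constants, it does not increase uniform distances.

Averaging a nonincreasing function over the cells keeps it nonincreasing and does not increase its distance to $f_N$. So $\Pi_rf_N$ is a step function.

Raising $g_1,\dots,g_k$ by the same amount preserves monotonicity, so $\sum_{t\le k}(\theta_t-g_t)^\nu\le0$. For $k=j-1$ these values may also be lowered slightly, so equality holds there. Subtract the two relations and use $g_t\le g_l$ for $t\ge j$. $\square$

**LEMMA 6.2.** *Let $M$ be an integer with $1\le M\le\min\{i,M_0\}$, and let $l=i-M+1$. For $x\ge\delta_M$,*
$$P\{\widehat k(g_l+x)\ge i\}\le C(\delta_M/x)^{r+1}.$$

PROOF. Put $z=g_l+x$, and let $j\le l$ be as in Lemma 6.1. For $j\le t\le N$, define
$$w_t=1+\frac{|\theta_t-z|}x,\qquad V_t=\sum_{t'=j}^{t\vee i}w_{t'}^{\nu-1},\qquad\zeta_t=\frac{\mathrm{He}_\nu(y_t-z;\sigma^2)-(\theta_t-z)^\nu}{x^\nu}.$$
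By (6), the $\zeta_t$ are independent and centered, and
$$\big(E|\zeta_t|^{r+1}\big)^{1/(r+1)}\le C\sum_{m=1}^\nu(\sigma/x)^mw_t^{\nu-m}.$$

*Step 1.* Since $\nu$ is odd, $(y+x)^\nu-y^\nu\ge cx(|y|+x)^{\nu-1}$ for all real $y$. Together with (25), this gives
$$\sum_{t=j}^k(\theta_t-z)^\nu\le-cx^\nu V_k,\qquad k\ge i.$$
Suppose that $k=\widehat k(z)\ge i$. Comparing $k$ with $j-1$ in the definition of $\widehat k$, we find that $\sum_{t=j}^k\zeta_t\ge cV_k$. Since $V_t$ is nondecreasing, summation by parts shows that
$$S:=\max_{k'\ge j}\Big|\sum_{t=j}^{k'}\frac{\zeta_t}{V_t}\Big|\ge\frac c2.$$
On the other hand, the inequalities of Doob, Marcinkiewicz–Zygmund and Minkowski give
$$\big(ES^{r+1}\big)^{2/(r+1)}\le C\sum_{m=1}^\nu\Big(\frac\sigma x\Big)^{2m}\sum_{t\ge j}\frac{w_t^{2(\nu-m)}}{V_t^2}. \tag{26}$$

*Step 2.* We claim that the inner sum in (26) is at most $CM^{-m/\nu}$.

Let $K_t=(t\vee i)-j+1$ be the number of terms in $V_t$, so that $V_t\ge K_t\ge M$. Since $x\ge\varepsilon$, consecutive values of $w$ differ by at most $2L$. Hence at least $c\min\{K_t,w_t\}$ of the indices $t'$ in the sum $V_t$ satisfy $w_{t'}\ge w_t/2$. Thus
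$$V_t\ge c\,w_t^{\nu-1}\min\{K_t,w_t\}.$$
The indices with $w_t\ge K_t$ therefore contribute at most $C\sum_tK_t^{-2}\le C/M$ to the inner sum.

For the other indices, $w_t\le CV_t^{1/\nu}$, and so
$$\frac{w_t^{2(\nu-m)}}{V_t^2}\le\frac{w_t^{\nu-1}\,w_t^{\nu-m}}{V_t^2}\le C\,\frac{w_t^{\nu-1}}{V_t^{1+m/\nu}}.$$
The last fraction sums over $t\le i$ to $V_i^{-m/\nu}$. For $t>i$ its numerator is $V_t-V_{t-1}$, so its sum over these $t$ is at most
$$\int_{V_i}^\infty y^{-1-m/\nu}dy\le\nu V_i^{-m/\nu}.$$
Since $V_i\ge M$, the claim follows.

By (24), the right-hand side of (26) is now at most $C(\delta_M/x)^2$. Markov's inequality completes the proof. $\square$

We can now prove the theorem. With $M$ and $l$ as in Lemma 6.2, $(\widehat g_i-g_l)_+$ is at most the Lebesgue measure of the set $A=\{x>0:\widehat k(g_l+x)\ge i\}$. Every measurable $A\subset(0,\infty)$ satisfies $|A|^r\le r\int_Ax^{r-1}dx$. Lemma 6.2 therefore gives
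$$E(\widehat g_i-g_{i-M+1})_+^r\le C\delta_M^r. \tag{27}$$

Let $M(i)$ be the largest power of two $M\le\min\{i,M_0\}$ such that $g_{i-M+1}-g_i\le\delta_M$. The value $M=1$ always qualifies. By (27), and since $|\widehat g_i-g_i|\le2\rho$,
$$E(\widehat g_i-g_i)_+^r\le C\min\{\delta_{M(i)},1\}^r.$$
If $2M(i)>M_0$, this is at most $C\varepsilon^r$.

If instead $M(i)=M\le M_0/2$, then either $i<2M$ or $g_{i-2M+1}-g_i>\delta_{2M}$. By telescoping,
$$\sum_{i\ge2M}(g_{i-2M+1}-g_i)\le4\rho M,$$
so there are at most $CM(1+\delta_M^{-1})$ such indices $i$. Their total contribution is at most
$$CM\delta_M^{r-1}=C\varepsilon^{r-1}\sqrt{MM_0}.$$
Summing over the powers of two $M\le M_0$, we get
$$\frac1N\sum_iE(\widehat g_i-g_i)_+^r\le C\varepsilon^r+C\varepsilon^{r-1}\frac{M_0}N\le C\varepsilon^r.$$

The argument did not depend on which maximizer is chosen in Algorithm 2. We may therefore apply it to the data $-y_{N+1-i}$, which gives the same bound for the negative parts. Together with Lemma 6.1, this yields
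$$E\|\widehat g-\Pi_rf\|_r\le C\varepsilon\le C\psi_n(\omega_*).\qquad\square$$
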